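# Limits of Optimal Bayesian Feature Filtering: When the Optimal Filter Is Not OBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Bayesian feature filtering (OBF) is the Bayes rule for two-class biomarker screening when features are independent. Foroughi pour and Dalton state that no other filter can be optimal in their general Bayesian model. We show that this is false, and determine by how much. For a continuous feature observed on $n$ points, $n_0$ of them in class 0, the worst-case ratio between the error of the best OBF and that of the best filter is exactly $\big(\binom{n}{n_0}+1\big)/2$. With ten points per class, the Bayes rule can be a filter that mislabels a feature with probability below 1%, while every OBF mislabels it with probability above 49%. We then show what survives. An identifiable Gaussian model whose Bayes rule is a simple filter must itself be independent, given three points per class, and two points do not suffice. Finally, under nondegeneracy conditions, we characterize the Gaussian models whose optimal ranking is univariate. These models need not be independent, but their ranking is always an OBF ranking.

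## 1 Introduction

A typical biomarker study measures thousands of features on a few subjects from two classes, and asks which features behave differently in the two classes. The most common tools are univariate filters, which score each feature from its own data. Filters are cheap, so it is useful to know when a filter is also optimal, and which filter that is.

Foroughi pour and Dalton (2020a), henceforth FD, pose this question in a general family of Bayesian models. When the features are independent, the Bayes rule is a filter, which they call OBF. Their Theorem 1 states a converse: if the minimal risk rule is a simple univariate filter at every threshold, then some independent model has the same marginal posteriors. They conclude that optimal filtering requires independence, and that OBF is the only filter that can be optimal.

The proof has a gap. After their equation (4.2), the data of a feature in the two classes are treated as independent given that this feature is good. The model only makes them independent given the whole set of good features, and averaging over the other features can couple the classes. We ask how much this coupling can cost, and which assumptions rule it out.

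Earlier work addresses neighboring questions. Müller et al. (2007) derive Bayes rules that threshold posterior probabilities. Xie et al. (2011) show that marginal rules can be asymptotically optimal under short-range dependence, and Heller and Rosset (2021) derive optimal rules for dependent statistics from the joint posterior. It is known that dependent priors can preserve a marginal ranking, as in the symmetric ranking problems of Eaton (1967), or when a prior is placed on the proportion of signals as in Scott and Berger (2006). Dablander et al. (2022) show by example that independent and dependent priors on two populations can give very different Bayes factors. The sequel to FD (Foroughi pour and Dalton, 2020b) proves consistency for correlated Gaussian features, and we borrow its notion of an unambiguous feature set. We know of no earlier counterexample to the theorem of FD, no worst-case comparison of OBF with other filters, and no earlier proof of the converses below.

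We make three contributions. (1) We construct models in which the Bayes rule is a nearly error-free filter on a feature for which every OBF is close to guessing, and we find the exact worst-case error ratio. (2) We prove that in unambiguous Gaussian models, and in unambiguous categorical models with positive probabilities, simple filtering forces the model itself to be independent. This conclusion is stronger than the one in the theorem of FD. (3) We classify the nondegenerate Gaussian models whose optimal ranking is univariate. This covers filters with data-dependent thresholds, which FD define but do not characterize.

Section 2 fixes the model. Section 3 presents contribution (1) in Theorems 1–3, Section 4 presents contribution (2) in Theorem 4, and Section 5 presents contribution (3) in Theorem 5. Section 6 concludes, and two lemmas are proved in Section S1.

## 2 Bayesian Model

### 2.1 General Bayesian Model

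Let $F$ be a finite set of features, and let $\bar G\subseteq F$ be the random set of good features, with prior $p(G)$. The remaining features are bad. Put $Z_f=I(f\in\bar G)$. For $A\subseteq F$, let $\theta_y^A$ be the distribution of the subvector $x^A$ in class $y\in\{0,1\}$. Write $\theta^A=(\theta_0^A,\theta_1^A)$ and $\theta=\theta^F$.

A *general Bayesian model* is a proper prior on $(\bar G,\theta)$ with the following properties given $\bar G=G$, where $B=F\setminus G$:

- $x^G$ and $x^B$ are independent in each class, and $\theta_0^B=\theta_1^B$;
- $\theta_0^G$, $\theta_1^G$ and $\theta^B$ are mutually independent.

The sample $S$ has $n_y$ points in class $y$, independent given $\theta$, and $n=n_0+n_1$. We write $S^A$ for the labeled data of the features in $A$, and $S_y^A$ for its class $y$ part. Let $\pi(f)=P(Z_f=1)$ and $\pi^*(f)=P(Z_f=1\mid S)$.

The model is *Gaussian* if each $\theta_y^F$ is normal with a positive definite covariance matrix. It is *positive categorical* if each feature takes finitely many values and each $\theta_y^F$ gives positive probability to every feature vector. In both cases the priors are arbitrary.

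The next definition adapts one from Foroughi pour and Dalton (2020b). It says that no good feature could equally well have been called bad.

**Definition 1.** *A set $A\subseteq F$ is detached if $x^A$ is independent of the other features in both classes. A model is unambiguous if, almost surely, no nonempty detached set $A\subseteq\bar G$ has $\theta_0^A=\theta_1^A$.*

Detached sets are closed under complements and intersections, so the minimal nonempty ones partition $F$. We call them *components*. Each component is entirely good or entirely bad. In an unambiguous model, it is good exactly when its two class distributions differ.

### 2.2 Independent Bayesian Model

A general model is *independent* if its components are single features and the pairs $(Z_f,\theta^f)$ are mutually independent. The posterior odds of $f$ are then

$$
h(f)=\frac{\pi(f)}{1-\pi(f)}\,\frac{q_0(S_0^f)\,q_1(S_1^f)}{q(S^f)}. \tag{2.1}
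$$

Here $q_0$, $q_1$ and $q$ are marginal likelihoods. Each is symmetric in its arguments, and $q$ ignores the labels.

An *OBF rule* uses scores of the form (2.1) and, for fixed values of the other scores, selects $f$ when $h(f)$ exceeds or reaches a cutoff. All the selection criteria of FD have this form. The scores may come from any family of distributions, with proper or improper priors. We take marginal likelihoods to be finite, and read $0/0$ as $0$.

### 2.3 Univariate Filters

The minimal risk (MR) rule with threshold $T$ selects $\{f:\pi^*(f)>T\}$. At $T=1/2$ it is called MNC, and it minimizes the probability of mislabeling each feature.

A *univariate filter* ranks features by scores $h(f,S^f)$ and selects the top ones. It is *simple* if its threshold is constant. As the first part of the proof in FD shows, MR is a simple univariate filter for every $T$ exactly when each $\pi^*(f)$ is a function of $S^f$. In that case we say that the model *filters*.

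## 3 Optimal Filters That Are Not OBF

### 3.1 Worst-Case Error of OBF

Let $N=\binom{n}{n_0}$, and define

$$
\eta_1=\frac{N+1}{4N},\qquad \eta_c=\frac12\Big(1-\frac1{\sqrt c}\Big)\quad\text{for } c\ge2 .
$$

Once the unlabeled data of a feature are fixed, (2.1) can only order the $N$ possible labelings by the product $q_0q_1$. There are relatively few such systems of orders. We build a model in which a good feature produces one of $c$ pseudo-random labelings, which no such system puts near the top. The counting argument follows the classical one for threshold functions (Cover, 1965).

We use the following result of Glock et al. (2017, Theorem 1.1 and Proposition 4.1), which extends Keevash (2014).

> **Design theorem.** For every nonempty $n$-uniform hypergraph, there are infinitely many $k$ such that the $n$-subsets of $[k]=\{1,\dots,k\}$ can be partitioned into copies of its edge set.

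**Theorem 1.** *Let $n_0,n_1,c\ge1$ be integers and let $0<\epsilon<1$. There is a general Bayesian model, with positive densities on $[0,1]^F$, and a feature $f$ with $\pi(f)=1/2$ such that:*

1. *the model filters at all sample sizes;*
2. *at sample sizes $(n_0,n_1)$, MNC mislabels $f$ with probability at most $c/(2N)+\epsilon$;*
3. *at these sample sizes, every OBF rule mislabels $f$ with probability at least $\eta_c-\epsilon$.*

*Proof.* Put $\delta=\epsilon/3$ and fix an integer $a\ge n^2/\delta$.

**Step 1: random labelings.** A *labeling* of an $n$-set $U$ is an ordered partition $(U_0,U_1)$ with $|U_y|=n_y$. A *box* is an ordered pair $(A_0,A_1)$ of disjoint sets of size $a$. It *covers* each $n$-set that has $n_y$ elements in $A_y$ for both $y$, and gives that set a labeling.

By the design theorem, there is an integer $r$ and a family $\mathcal D$ of boxes in $[r]$ that covers every $n$-subset of $[r]$ exactly once. By the same theorem, for arbitrarily large $k$ there is a family of $\binom kn/\binom rn$ subsets of $[k]$ of size $r$, called blocks, such that every $n$-subset of $[k]$ lies in exactly one block.

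Place $c$ copies of $\mathcal D$ in each block, using independent uniformly random bijections. Every $n$-set $U\subseteq[k]$ is now covered exactly $c$ times. Its labelings $\ell_1(U),\dots,\ell_c(U)$ are independent and, by symmetry, uniform over the $N$ possibilities. Different blocks are independent.

**Step 2: a placement that defeats all product orders.** Give a positive weight $w_y(A)$ to each $n_y$-subset $A$ of $[k]$, and order the labelings of each $U$ by $w_0(U_0)w_1(U_1)$. When there are no ties, call the resulting system of orders a *product order*.

In terms of the logarithms of the weights, a product order is a cell in an arrangement of at most $N^2k^n$ hyperplanes in dimension at most $2k^{n-1}$. The number of product orders is therefore at most

$$
(N^2k^n+1)^{2k^{n-1}}=\exp\{O(k^{n-1}\log k)\}. \tag{3.1}
$$

For a fixed product order, define

$$
\Delta(U)=\max_{E}\left\{\frac{\#\{i:\ell_i(U)\in E\}}{c}-\frac{|E|}{N}\right\}\in[0,1],
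$$

where $E$ ranges over the top segments of the order on the labelings of $U$, including the empty segment.

If $c=1$, then $\Delta(U)=1-\operatorname{rank}(\ell_1(U))/N$, which has mean $1-2\eta_1$. For $c\ge2$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P(\Delta(U)>x)\le2e^{-2cx^2}$, so $\mathbb E\Delta(U)^2\le1/c$. In both cases $\mathbb E\Delta(U)\le1-2\eta_c$.

The average $\bar\Delta$ of $\Delta(U)$ over all $U$ is an average of independent $[0,1]$-valued variables, one for each block. Hoeffding's inequality gives

$$
P(\bar\Delta>1-2\eta_c+\delta)\le\exp\Big\{-2\delta^2\tbinom kn\big/\tbinom rn\Big\}.
$$

For large $k$, the product of this bound and (3.1) is below one. We may therefore fix a placement such that

$$
\bar\Delta\le1-2\eta_c+\delta\quad\text{for every product order.} \tag{3.2}
$$

List its boxes, with multiplicity, as $(A_0^j,A_1^j)$ for $j\in\mathbb Z_M$.

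**Step 3: the model.** We hide the index of a box in $\bar G$ by additive secret sharing. Let $F$ consist of $f$ and two groups of auxiliary features, each group indexed by $\mathbb Z_M$. Let $Z_f\in\{0,1\}$ and $J_1,J_2\in\mathbb Z_M$ be independent and uniform. In group $i$, feature $J_i$ is the only good one. Put $J=J_1+J_2$.

Split $[0,1]$ into $k$ equal cells, and let $Q_A$ be the uniform distribution on the cells indexed by $A$. Given $\bar G$, all features are independent with fixed distributions. Auxiliary features have distribution $Q_{[k]}$ in both classes, and so does $f$ when it is bad. When $f$ is good,

$$
\theta_y^f=(1-\delta/n)\,Q_{A_y^J}+(\delta/n)\,Q_{[k]}. \tag{3.3}
$$

Since $\bar G$ determines all parameters, this is a general Bayesian model.

Each $J_i$ is independent of $(Z_f,J)$, and hence of $S$. Every auxiliary feature therefore has posterior probability $1/M$ of being good. The auxiliary data are independent of $(\bar G,S^f)$, so $\pi^*(f)$ depends only on $S^f$. This proves claim 1.

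**Step 4: the errors.** Consider the following idealized law of $(Z_f,S^f)$. Draw a uniform $n$-set $U$ of cells. If $f$ is bad, label it uniformly. If $f$ is good, label it by $\ell_i(U)$ for a uniform $i$. Then draw one uniform point from each cell of $U$, and order the points randomly within each class.

The true law is within $2\delta$ of this one in total variation. Indeed, the second term of (3.3) is used with probability at most $\delta$. When it is not used, two points share a cell with probability at most $n^2/a\le\delta$. Conditioning on neither event gives the idealized law for each value of $Z_f$, because all boxes have the same size.

Under the idealized law, the rule that selects $f$ when the observed labeling is one of the $\ell_i(U)$ has error at most $c/(2N)$. Under the true law, MNC does at least as well as this rule. This proves claim 2.

Now fix an OBF rule. Under the idealized law we may draw one point from every cell before drawing $U$. Condition on these points and on the auxiliary data. Then $q_0$ and $q_1$ become nonnegative weights $w_0$ and $w_1$, while $q$ depends only on $U$. For each $U$, every selected labeling has a strictly larger product $w_0w_1$ than every unselected labeling.

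These strict inequalities survive a small perturbation that makes the weights positive and removes ties. The selected labelings thus form top segments of a single product order. By (3.2),

$$
P(\text{select } f\mid Z_f=1)-P(\text{select } f\mid Z_f=0)\le1-2\eta_c+\delta .
$$

The idealized error is therefore at least $\eta_c-\delta/2$, and the true error is at least $\eta_c-\epsilon$. ∎

For example, $n_0=n_1=10$ gives $N=184{,}756$. With $c=3000$ and small $\epsilon$, the optimal filter has error below $0.01$ and every OBF has error above $0.49$. No independent model can then reproduce the marginal posteriors, so Theorem 1 of FD is false.

The auxiliary features carry no information. They make the filter exactly optimal, but the gap between OBF and other filters does not depend on them.

**Corollary 1.** *For the same parameters, there is an unambiguous model with positive densities in which a simple univariate filter mislabels each feature with probability at most $c/(2N)+\epsilon$, while every OBF rule with a constant threshold mislabels each feature with probability at least $\eta_c-\epsilon$.*

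*Proof.* Take the boxes above for $\epsilon/2$. Let all the $Z_f$ be independent fair coins, and put $J=|\bar G|\bmod M$. Given $\bar G$, let features be independent, with bad ones uniform and good ones as in (3.3). As $|F|\to\infty$, the law of $(Z_f,J)$ tends to the uniform law on $\{0,1\}\times\mathbb Z_M$. For large $|F|$, Step 4 therefore applies to every feature with an additional error of at most $\epsilon/2$. ∎

At $c=1$, the ratio of the two bounds in Theorem 1 tends to $(N+1)/2$ as $\epsilon\to0$. By the next theorem, this is the exact worst case for continuous features.

**Theorem 2.** *Let $f$ be a real-valued feature with continuous class distributions in a general Bayesian model, and let $n_0,n_1\ge1$. Suppose that a rule depending only on $S^f$ mislabels $f$ with probability $\alpha$. Then, for every $\epsilon>0$, some OBF rule with proper priors mislabels $f$ with probability at most $(N+1)\alpha/2+\epsilon$.*

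*Proof.* Let $\delta>0$. Split $\mathbb R$ into $k\ge n$ intervals, finely enough that two points share a cell with probability below $\delta$, and that some rule which sees only the cells has error below $\alpha+\delta$. The second property is available by martingale convergence. Points within a class are exchangeable, so we may take this rule to be symmetric within classes. For each $n$-set $U$ of cells, let $E(U)$ be the set of labelings that it selects.

Give each $n_0$-set $A$ of cells an independent uniform weight $w(A)\in(0,1)$. Order the labelings of $U$ by $w(U_0)$, and let $E'(U)$ be the smallest top segment containing $E(U)$. If $|E(U)|=j$, then

$$
\mathbb E|E'(U)|=\frac{j(N+1)}{j+1}\le\frac{N+1}{2}\,j .
$$

When $f$ is bad, all labelings of $U$ are equally likely. Hence, for some choice of weights, replacing $E$ by $E'$ multiplies the probability of a false selection on tie-free data by at most $(N+1)/2$. It creates no new misses. Choose $v(U)>0$ such that $E'(U)$ consists of the labelings with $w(U_0)>v(U)$.

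Fix a positive probability density on each cell, and let $Q_A$ now be the equal mixture of these densities over $A$. For a good feature, let $\theta_1^f=Q_{[k]}$, and let $\theta_0^f=Q_A$ with probability proportional to $w(A)$. For a bad feature, use $Q_U$ with probability proportional to $v(U)$. On tie-free data, (2.1) is a constant multiple of $w(U_0)/v(U)$. A suitable threshold implements $E'$ and has error at most $(N+1)(\alpha+\delta)/2+\delta$. ∎

### 3.2 An Unambiguous Counterexample

One might try to repair the theorem of FD by requiring every good feature to differ between the classes. The next example shows that this is not enough. It joins three OBF scores that agree wherever they overlap, but that come from no single prior.

**Theorem 3.** *There is a model on four finite-valued features that filters at all sample sizes, and in which $\theta_0^g\ne\theta_1^g$ almost surely for every good feature $g$. For no $n_0,n_1\ge1$ do its marginal posteriors equal those of an independent model.*

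*Proof.* The features are $f,e_1,e_2,e_3$. Let $Z_f$ be a fair coin, and let $J$ be independent and uniform on $\{1,2,3\}$. Feature $e_j$ is good exactly when $J=j$. It equals $1+y$ in class $y$ when good, and $0$ when bad. One observation of $e_j$ therefore reveals its status.

Feature $f$ takes values in $\{1,2,3,o_1,o_2,o_3\}$. With $V,W$ independent and uniform on $(0,1/2)$, define three priors on a probability vector $Q$:

$$
\Pi_1:\ Q(1)=Q(2)=V,\qquad \Pi_2:\ Q(2)=Q(3)=V,\qquad \Pi_3:\ Q(1)=V,\ Q(3)=W .
$$

Under $\Pi_j$, the remaining mass is on $o_j$. When $f$ is bad, both classes share one draw from $\Pi_J$. When $f$ is good, they use independent draws.

The data of $e_1,e_2,e_3$ reveal $J$, so the posterior odds $h$ of $f$ equal the score (2.1) computed from $\Pi_J$. A nonempty sample $S^f$ is possible under two values of $J$ only if it repeats a single symbol from $\{1,2,3\}$. Both scores then equal $\mathbb EV^{n_0}\,\mathbb EV^{n_1}/\mathbb EV^{n}$. Hence $h$ is a function of $S^f$, and the model filters.

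For distinct $x,x'\in\{1,2,3\}$ and $i,j\in\{0,1\}$, let $h_{ij}$ be the odds when class 0 contains $i$ copies of $x'$, class 1 contains $j$ copies, and all other points equal $x$. For any score (2.1) with these four values positive and finite, the factors $q_0$ and $q_1$ cancel in the ratio

$$
\rho(x,x')=\frac{h_{01}h_{10}}{h_{00}h_{11}}
=\frac{\mathbb E[Q(x)^n]\;\mathbb E[Q(x)^{n-2}Q(x')^2]}{\big(\mathbb E[Q(x)^{n-1}Q(x')]\big)^2}.
$$

The expectations use the prior for a bad feature. By the Cauchy–Schwarz inequality, $\rho(x,x')=1$ exactly when $Q(x')$ is almost surely a fixed positive multiple of $Q(x)$ on the event $Q(x)^{n-2}>0$, where $0^0=1$.

In an independent model, $\rho(1,2)=\rho(2,3)=1$ therefore implies $\rho(1,3)=1$. In our model, the three ratios are computed from $\Pi_1$, $\Pi_2$ and $\Pi_3$ respectively. The first two equal $1$, and the third exceeds $1$. ∎

## 4 Filtering and Independence

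The model of Theorem 1 is ambiguous, and it becomes positive categorical if we record only the cells. The model of Theorem 3 is unambiguous, but has zero probabilities. We now show that excluding both defects forces independence.

Write $\kappa(A\mid A')$ for the pair of conditional distributions of $x^A$ given $x^{A'}$, one for each class. Call this pair *common* if its two members coincide. The proof shows that, in a model that filters, the distribution of the other features given $x^f$ cannot reveal whether $f$ is good.

We also use the familiar fact that a positive joint density is determined by its conditionals. Specifically, if a ratio of two positive densities is a function of $x^f$ alone and also of $x^g$ alone, with $f\ne g$, then it equals $1$.

**Theorem 4.** *Consider an unambiguous model with $0<\pi(f)<1$ for all $f$. Suppose that either*

- *(a) the model is Gaussian and filters at one pair of sample sizes with $n_0,n_1\ge3$; or*
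- *(b) the model is positive categorical and filters at all sample sizes.*

*Then the model is independent.*

*Proof.* Filtering implies that $Z_f$ and $S$ are independent given $S^f$.

**Step 1: conditional distributions do not reveal $Z_f$.** We claim that

$$
Z_f\ \perp\ \kappa(A\mid f)\ \mid\ S^f, \tag{4.1}
$$

for every singleton $A=\{g\}$ with $g\ne f$ in case (a), and for $A=F\setminus\{f\}$ in case (b).

In case (a), the law of $S^g$ given $(S^f,Z_f)$ is a mixture of pairs of normal linear regressions, one regression per class. The mixing measure is the posterior of $\kappa(g\mid f)$. Almost surely each design matrix has rank $2<n_y$. The mixture does not depend on $Z_f$, so by Lemma S1 neither does the mixing measure.

In case (b), filtering gives

$$
p(S\mid Z_f=1)\,p(S^f\mid Z_f=0)=p(S\mid Z_f=0)\,p(S^f\mid Z_f=1) \tag{4.2}
$$

for every $S$. Independently draw $\theta$ given $Z_f=1$ and $\tilde\theta$ given $Z_f=0$. Let $\kappa$ and $\tilde\kappa$ be their values of $\kappa(A\mid f)$, and put $r_y(x^f)=\theta_y^f(x^f)\tilde\theta_y^f(x^f)$. Equation (4.2) says that the bounded arrays

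$$
\big(r_y(x^f)\,\kappa_y(x^A\mid x^f)\big)_{x,y}\quad\text{and}\quad\big(r_y(x^f)\,\tilde\kappa_y(x^A\mid x^f)\big)_{x,y}
$$

have the same mixed moments. They therefore have the same law. Summing over $x^A$ recovers $r>0$, so $(r,\kappa)$ and $(r,\tilde\kappa)$ have the same law. Weight both laws by the product of $r_y(x^f)$ over the points of $S^f$, and normalize. The laws of $\kappa$ and $\tilde\kappa$ become the posteriors given $Z_f=1$ and $Z_f=0$, which proves (4.1).

Likelihoods are positive in both cases, so priors and posteriors have the same null sets. Thus (4.1) has the following consequence:

$$
\text{an event determined by }\kappa(A\mid f)\text{ is almost sure given }Z_f=0\iff\text{it is almost sure given }Z_f=1. \tag{4.3}
$$

**Step 2: components are single features.** In case (a), call $f$ and $g$ *linked* if they are correlated in at least one class. This is determined by $\kappa(g\mid f)$. If $f$ is bad and linked to $g$, then $g$ is bad and $\kappa(g\mid f)$ is common. By (4.3), $\kappa(g\mid f)$ is almost surely common whenever $f$ and $g$ are linked. The same holds for $\kappa(f\mid g)$, so every linked pair has the same distribution in both classes.

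Gaussian components are the connected components of the graph of links. A component with at least two features therefore has the same mean vector and covariance matrix in both classes, and so it is bad. Hence good features have no links. By (4.3), neither do bad features.

In case (b), whether a set not containing $f$ is detached can be read from $\kappa(F\setminus\{f\}\mid f)$. Hence so can the component $C$ of $f$. If $f$ is bad, then $\kappa(C\setminus\{f\}\mid f)$ is common, and by (4.3) this holds almost surely. Thus, for every component $C$ and every $f\in C$, the ratio $\theta_1^C/\theta_0^C$ depends on $x^f$ alone.

If $|C|\ge2$, this ratio equals $1$ and $C$ is bad. So the component of a good feature is a singleton, and by (4.3) so is the component of a bad feature.

**Step 3: the prior factorizes.** Put $A=F\setminus\{f\}$. Then $Z_f\perp\theta^A\mid S^f$. In case (b), this is now (4.1). In case (a), it follows from Lemma S1, applied with one intercept-only design for each class and each feature in $A$.

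The parameter $\theta^A$ determines $\bar G\cap A$. Given $\theta^A$, the data $S^A$ are independent of $(Z_f,S^f)$. Therefore

$$
P(Z_f=1\mid \bar G\cap A,\,S)=\pi^*(f).
$$

Put $h_f(S^f)=\pi^*(f)/(1-\pi^*(f))$, which lies in $(0,\infty)$. Adding features one at a time shows that, almost everywhere, the joint density of $(\bar G,S)$ satisfies

$$
p(G,S)=p(\varnothing,S)\prod_{g\in G}h_g(S^g). \tag{4.4}
$$

By the definition of a general model, $p(\{f\},S)$ is a function of $S^f$ times a function of $S^A$. By (4.4), so is $p(\varnothing,S)$. This holds for every $f$, so $p(\varnothing,S)$ factorizes over features. Equation (4.4) now shows that the pairs $(Z_f,S^f)$ are mutually independent.

The prior that makes the pairs $(Z_f,\theta^f)$ independent, while keeping their marginals, thus gives the same law of $(\bar G,S)$. It equals the original prior, by Lemma S1 in case (a) and by equality of moments in case (b). ∎

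The bound of three points does not depend on the number of features. It cannot be lowered, even in one class.

**Example 1.** Take an unambiguous independent Gaussian model on two features with $\pi(f)=1/2$. In class 0, let a good feature have variance $\sigma$ uniform on $[1,4]$, and mean $\mu\mid\sigma\sim\mathcal N(0,3-\sigma/2)$.

Let $D$ be diagonal with independent uniform entries on $[2,3]$, and let $\varphi$ be an independent uniform angle. The diagonal of $D+(\cos\varphi)I$ lies in $[1,4]^2$ and has density at most $1$. Given $\bar G=F$, the prior of the class 0 covariance $\Sigma$ therefore contains this law as a mixture part of weight $1/9$. Replace that part by the law of

$$
D+R_\varphi,\qquad R_\varphi=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix},
$$

and keep $\mu\mid\Sigma\sim\mathcal N(0,3I-\Sigma/2)$.

When $n_0=2$, the average of the two class 0 points is $\mathcal N(0,3I)$ and is independent of their difference. The difference has characteristic function $\mathbb E\exp(-v^{\mathsf T}\Sigma v)$. The replacement does not change it, because $v^{\mathsf T}R_\varphi v$ has the same law as $|v|^2\cos\varphi$. So the new model filters at $n_0=2$ and every $n_1$, although its features are correlated with probability $1/9$ given $\bar G=F$.

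## 5 Univariate Ranking Under Gaussian Models

Selecting a fixed number of features requires only the ranking by $\pi^*(f)$. This ranking can be univariate even when the model does not filter. The next theorem says exactly when this happens.

Condition (i) holds, for example, under normal-inverse-Wishart priors. Condition (ii) says that any two features can appear in either order. Property (A) is a form of independence of irrelevant alternatives, and it does not presuppose a scoring function.

**Theorem 5.** *Consider an unambiguous Gaussian model with $|F|\ge2$, and fix $n_0,n_1\ge4$. Suppose that (i) given $\bar G$, the mean and variance of each feature in each class have a joint density, and (ii) $P(\pi^*(f)>\pi^*(g))>0$ for all $f\ne g$. Then the following are equivalent.*

- *(A) For all $f,g$, the sign of $\pi^*(f)-\pi^*(g)$ is almost surely a function of $(S^f,S^g)$.*
- *(B) The ranking by $\pi^*$ is almost surely that of a univariate filter.*
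- *(C) The ranking by $\pi^*$ is almost surely the OBF ranking of an independent Gaussian model.*
- *(D) For each $m$ with $0<m<|F|$ and $P(|\bar G|=m)>0$, there is an independent Gaussian model $\mathcal M_m$ that coincides with the given model when both are conditioned on $|\bar G|=m$. All the $\mathcal M_m$ almost surely give the same OBF ranking.*

*Proof.* Fix $f\ne g$, put $R=F\setminus\{f,g\}$, and write $H+f$ for $H\cup\{f\}$. We have

$$
p(S)\,\big(\pi^*(f)-\pi^*(g)\big)=\sum_{H\subseteq R}\big[p(H+f,S)-p(H+g,S)\big].
$$

Assume (D), and put $m=|H|+1$. The term for $H$ vanishes if $P(|\bar G|=m)=0$. Otherwise it is a positive multiple of $h_m(f)-h_m(g)$, where $h_m$ is the OBF score of $\mathcal M_m$. Condition (ii) guarantees at least one term of the second kind, so (C) holds. Clearly (C) implies (B), and (B) implies (A). We now assume (A) and prove (D).

**Step 1: ties persist.** Consider values $s=(s^f,s^g)$ of $(S^f,S^g)$ for which none of the four within-class samples is constant. For a bounded measurable function $\phi$ of $S^R$, define

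$$
d_\phi(s)=\mathbb E\Big[(Z_f-Z_g)\,p(s\mid\theta)\;\mathbb E\big(\phi(S^R)\mid s,\theta\big)\Big],
$$

where the outer expectation is over the prior. Write $d$ for the case $\phi=1$.

When $Z_f\ne Z_g$, the two features are independent. Hence $p(s\mid\theta)$ is then bounded, uniformly in $\theta$ and locally uniformly in $s$. By dominated convergence, $d_\phi$ is continuous. Almost everywhere,

$$
d_\phi(s)=p(s)\,\mathbb E\big[(\pi^*(f)-\pi^*(g))\,\phi(S^R)\mid s\big].
$$

By (A) and (ii), $d$ takes both signs. Property (A) also gives $|d_\phi|\le\|\phi\|_\infty|d|$ almost everywhere, and hence everywhere by continuity. Therefore

$$
d(s)=0\quad\Longrightarrow\quad d_\phi(s)=0\ \text{ for all }\phi. \tag{5.1}
$$

**Step 2: covariances are diagonal when $0<|\bar G|<|F|$.** Since $n_y\ge4$, the set of $s$ for which both matrices $[\mathbf 1,s_y^f,s_y^g]$ have rank three is open, dense and connected. It therefore contains a zero of $d$.

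For $e\in R$, apply (5.1) and Lemma S1 at this zero to the regressions of $x^e$ on $(x^f,x^g)$. We find that an event determined by $\kappa(e\mid f,g)$ is null on $\{Z_f=1,Z_g=0\}$ exactly when it is null on $\{Z_f=0,Z_g=1\}$.

In both situations $f$ and $g$ are uncorrelated. So $x^f$ has a nonzero regression coefficient in some class exactly when $e$ and $f$ are linked, and then $\kappa(e\mid f,g)=\kappa(e\mid f)$. If $f$ is bad and linked to $e$, this pair is common. Hence it is also common when $f$ is good and linked to $e$, and $g$ is bad.

On the event $\bar G\ne F$, this applies to every ordered pair of linked good features. As in Step 2 of Theorem 4, it follows that good features have no links. Transferring this event back shows that a bad feature $f$ has no links whenever some $g$ is good.

**Step 3: separating the feature sets.** On $\{Z_f\ne Z_g\}$, all features are now independent given $\theta$, and $\theta^R$ determines $\bar G\cap R$. Apply Lemma S1 to (5.1), with intercept-only designs for $R$. For every zero $s$ of $d$ and every $H\subseteq R$, we obtain

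$$
\begin{aligned}
&p(H+f)\,p(s\mid H+f)\,P(\theta^R\in\cdot\mid s,H+f)\\
&\qquad=p(H+g)\,p(s\mid H+g)\,P(\theta^R\in\cdot\mid s,H+g).
\end{aligned} \tag{5.2}
$$

In particular, $p(H+f)>0$ exactly when $p(H+g)>0$. Since $f$ and $g$ are arbitrary, the sets of a given size either all have positive prior probability or all have probability zero.

Fix $H$ with $p(H+f)>0$. Let $t=(t_0,t_1)$ collect the sum and sum of squares of $s^f$ in each class, and define $t'$ likewise from $s^g$. These range over the set $\Omega$ of Section S1, and $d$ is a continuous function of $(t,t')$. Put

$$
L_H(t)=\log\frac{p(H+f)\,p(s^f\mid H+f)}{p(s^f\mid H+g)},\qquad
\tilde L_H(t')=\log\frac{p(H+g)\,p(s^g\mid H+g)}{p(s^g\mid H+f)}.
$$

Comparing total masses in (5.2) gives

$$
L_H(t)=\tilde L_H(t')\quad\text{at every zero of } d. \tag{5.3}
$$

Both functions are *log-scores* in the sense of Section S1. Indeed, each log marginal likelihood is analytic by Lemma S1. Its Hessian is the posterior covariance of the natural parameter, which is positive definite by (i).

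**Step 4: parameters are independent given $\bar G$.** For a bounded function $\psi$ of $\theta_y^H$, put

$$
\Phi(t)=\mathbb E(\psi\mid s^f,H+f),\qquad\tilde\Phi(t')=\mathbb E(\psi\mid s^g,H+g).
$$

For a bounded function $\psi$ of $\theta^{R\setminus H}$, put instead

$$
\Phi(t)=\mathbb E(\psi\mid s^f,H+g),\qquad\tilde\Phi(t')=\mathbb E(\psi\mid s^g,H+f).
$$

These functions are analytic by Lemma S1. Because good and bad parameters are independent given $\bar G$, they are the expectations of $\psi$ under the two posteriors in (5.2). They therefore agree at the zeros of $d$.

In the first case $\Phi$ depends only on $t_y$, and in the second only on $t_0+t_1$. By Lemma S2(a), $\Phi$ and $\tilde\Phi$ equal the same constant. Lemma S1 then shows that, given $\bar G=H+f$, the parameter $\theta_y^H$ is independent of $\theta_y^f$, and $\theta^{R\setminus H}$ is independent of $\theta^g$. Equality of the constants shows that $\theta^R$ has the same law given $H+f$ as given $H+g$.

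Now let $f$, $g$ and $H$ vary, with $m=|H|+1$ fixed. Given any $G$ of size $m$, each $\theta^e$ is independent of the parameters of the other features. Its law is unchanged when two other features are swapped, so it depends only on $m$ and $Z_e$. Use these laws as the parameter priors of $\mathcal M_m$.

**Step 5: the prior on $\bar G$ and the ranking.** Evaluate (5.3) at one fixed zero of $d$. By Step 4, the ratio $p(H+f)/p(H+g)$ depends only on $f$, $g$ and $m$.

Fix a reference feature $g_0$. Let $w_f$ be this ratio for $g=g_0$, and put $w_{g_0}=1$. On sets of size $m$, the quantity $p(G)/\prod_{e\in G}w_e$ is invariant under every transposition involving $g_0$. These transpositions generate all permutations, so the quantity is constant.

Give each feature $f$ prior odds $w_f$ in $\mathcal M_m$. The two models then coincide given $|\bar G|=m$. Moreover,

$$
L_H-\tilde L_H=\log h_m(f)-\log h_m(g).
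$$

By (5.3) and Lemma S2(b), the sign of this difference is almost everywhere the same for all $H$. All the $\mathcal M_m$ therefore give the same ranking. ∎

Property (D) leaves room for dependence. It allows any prior of the form $p(G)=\lambda(|G|)\prod_{g\in G}w_g$, and it allows correlated features when $\bar G=\varnothing$ or $\bar G=F$. Under the conditions of Theorem 5, the two conclusions of FD thus separate once thresholds may depend on the data. Optimal filtering does not require independence, but OBF is still the only univariate ranking that can be optimal.

## 6 Conclusion

OBF assumes that features are independent, and also that the two class distributions of a good feature are independent a priori. In the general Bayesian model, optimality of a filter implies neither assumption. For continuous features, the restriction to OBF costs a factor of exactly $\big(\binom n{n_0}+1\big)/2$ in the worst case. In unambiguous Gaussian models, both assumptions follow from simple filtering at a single sample size with three points per class.

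Our lower bound uses very large finite mixtures, and it does not describe typical microarray data. Theorems 4 and 5 assume proper priors. The sample size in Theorem 4(a) is sharp, but we do not know whether four points can be replaced by three in Theorem 5. It also remains open how far the best OBF can fall behind the best filter within Gaussian models.

## S1 Proof of Lemmas

The first lemma is a standard identifiability result for exponential families (Barndorff-Nielsen, 1965). We include the form that we use.

**Lemma S1.** *Let $X_1,\dots,X_l$ be matrices of full column rank, each with more rows than columns. A finite signed measure $\nu$ on parameters $(\beta_i,\tau_i)_{i\le l}$, with $\tau_i>0$, is determined by the mixture*

$$
\int\bigotimes_{i}\mathcal N(X_i\beta_i,\tau_iI)\,d\nu .
$$

*Where no observation $z_i$ lies in the column space of $X_i$, the density of this mixture is a real-analytic function of the statistics $(X_i^{\mathsf T}z_i,|z_i|^2)_{i\le l}$.*

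*Proof.* On the stated set, the statistics fill an open convex set, and the likelihood is bounded by its finite maximum over the parameters. In the natural parameters $(\beta_i/\tau_i,-1/(2\tau_i))$, the density is thus an absolutely convergent Laplace transform of $\nu$ times a positive weight. It is therefore analytic. If the mixture vanishes, the transform vanishes on an open set, and uniqueness of Laplace transforms gives $\nu=0$. ∎

For the second lemma, let

$$
\Omega=\{(t_0,t_1)\in\mathbb R^2\times\mathbb R^2:\ t_{y,2}>t_{y,1}^2/n_y\ \text{ for } y=0,1\}.
$$

A *log-score* is a function on $\Omega$ of the form

$$
L(t)=u_0(t_0)+u_1(t_1)-v(t_0+t_1),
$$

where $u_0,u_1,v$ are real-analytic and have positive definite Hessians.

**Lemma S2.** *Let $d$ be continuous on $\Omega\times\Omega$ and take both signs. Let $L,\tilde L$ be log-scores, and let $\Phi,\tilde\Phi$ be real-analytic on $\Omega$. Suppose that $L(t)=\tilde L(t')$ and $\Phi(t)=\tilde\Phi(t')$ whenever $d(t,t')=0$.*

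- *(a) If $\Phi$ depends only on $t_0$, only on $t_1$, or only on $t_0+t_1$, then $\Phi$ and $\tilde\Phi$ equal the same constant.*
- *(b) If $\Phi$ and $\tilde\Phi$ are log-scores, then $\Phi(t)-\tilde\Phi(t')$ and $L(t)-\tilde L(t')$ have the same sign almost everywhere.*

*Proof.* We show that $\Phi=\chi\circ L$ and $\tilde\Phi=\chi\circ\tilde L$ for a single analytic function $\chi$, and then examine $\chi'$.

Let $V\subseteq\Omega$ be the set where $\nabla u_0(t_0)$, $\nabla u_1(t_1)$ and $\nabla v(t_0+t_1)$ are pairwise distinct. Since the Hessians are invertible, equality of any two of these vectors defines a closed submanifold of codimension two. Thus $V$ is open, connected and of full measure, and $\nabla L\ne0$ on $V$. Define $\tilde V$ from $\tilde L$ in the same way.

On $V\times\tilde V$, the zeros of $d$ lie in the smooth hypersurface $\{L(t)=\tilde L(t')\}$. The relative closures of $\{d>0\}$ and $\{d<0\}$ are therefore nonempty and cover this connected set. They must meet at some point $(a,a')$.

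Near $(a,a')$, the hypersurface has two connected sides. The function $d$ has a constant sign on each side, and the two signs differ. Hence $d$ vanishes on the whole hypersurface near $(a,a')$.

Choose an analytic curve $\gamma$ through $a'$ with $\tilde L(\gamma(x))=x$, and put $\chi=\tilde\Phi\circ\gamma$. For $t$ near $a$, the point $(t,\gamma(L(t)))$ is a zero of $d$, so $\Phi(t)=\chi(L(t))$. Each $t'$ near $a'$ has $\tilde L(t')=L(t)$ for some $t$ near $a$. Hence $\tilde\Phi=\chi\circ\tilde L$ near $a'$ as well.

Extend $\chi$ analytically to its maximal open interval. The $2\times2$ minors of the matrix $(\nabla\Phi,\nabla L)$ vanish near $a$, and so throughout $\Omega$. Near each $t\in V$ we therefore have $\Phi=\chi_t\circ L$, for a unique analytic germ $\chi_t$ at $L(t)$.

The set of $t\in V$ for which $\chi_t$ is a germ of $\chi$ is nonempty and open. It is also closed. At a limit point, $\chi_t$ is analytic on an interval and agrees with $\chi$ on an open part of it, so by maximality it is a germ of $\chi$. Since $V$ is connected, $\Phi=\chi\circ L$ on all of $V$. Likewise $\tilde\Phi=\chi\circ\tilde L$ on $\tilde V$.

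For (a), differentiation on $V$ gives

$$
\nabla_{t_y}\Phi=\chi'(L)\,(\nabla u_y-\nabla v),\qquad
(\nabla_{t_0}-\nabla_{t_1})\Phi=\chi'(L)\,(\nabla u_0-\nabla u_1).
$$

By hypothesis, one of these three left-hand sides vanishes identically. The differences of gradients on the right are nonzero on $V$. So $\chi'$ vanishes on an interval, and $\chi$ is constant. Claim (a) follows by continuity.

For (b), fix $t\in V$ and choose a nonzero $\xi\in\mathbb R^2$ orthogonal to $\nabla u_0-\nabla u_1$. Let $\partial$ denote differentiation in the direction $(\xi,-\xi)$. At $t$ we have $\partial L=0$, and hence $\partial^2\Phi=\chi'(L)\,\partial^2L$. This direction keeps $t_0+t_1$ fixed, so every log-score has a positive second derivative along it. Thus $\chi'>0$ on $L(V)$, and likewise on $\tilde L(\tilde V)$. These two intervals overlap at $L(a)$, so $\chi$ is strictly increasing on their union. The two differences in (b) therefore have the same sign on $V\times\tilde V$. ∎

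## References

Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. *Journal of Mathematical Analysis and Applications*, 12, 115–121.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 326–334.

Dablander, F., Huth, K., Gronau, Q. F., Etz, A., and Wagenmakers, E.-J. (2022). A puzzle of proportions: Two popular Bayesian tests can yield dramatically different conclusions. *Statistics in Medicine*, 41. arXiv:2108.04909.

Eaton, M. L. (1967). Some optimum properties of ranking procedures. *Annals of Mathematical Statistics*, 38, 124–137.

Foroughi pour, A. and Dalton, L. A. (2020a). Theory of optimal Bayesian feature filtering. *Bayesian Analysis*, 15. Statements and numbering refer to arXiv:1909.03637.

Foroughi pour, A. and Dalton, L. A. (2020b). On the consistency of optimal Bayesian feature selection in the presence of correlations. arXiv:2002.00120.

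Glock, S., Kühn, D., Lo, A., and Osthus, D. (2017). Hypergraph $F$-designs for arbitrary $F$. arXiv:1706.01800. Incorporated in *The existence of designs via iterative absorption*, Memoirs of the American Mathematical Society, 284 (2023).

Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *Journal of the Royal Statistical Society, Series B*, 83, 133–155.

Keevash, P. (2014). The existence of designs. arXiv:1401.3665.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Müller, P., Parmigiani, G., and Rice, K. (2007). FDR and Bayesian multiple comparisons rules. In *Bayesian Statistics 8*. Oxford University Press.

Scott, J. G. and Berger, J. O. (2006). An exploration of aspects of Bayesian multiple testing. *Journal of Statistical Planning and Inference*, 136, 2144–2162.

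Xie, J., Cai, T. T., Maris, J., and Li, H. (2011). Optimal false discovery rate control for dependent data. *Statistics and Its Interface*, 4, 417–430.
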